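\documentclass[9pt,technote]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{assumption}{\bf Assumption}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{\bf Remark}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\sa}{\sigma_{\mathrm{a}}}
\newcommand{\sm}{\bar{\sigma}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Mean Square Consensus With Link-Dependent Multiplicative Noises:
Sharp Orders of the Critical Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note concerns first-order consensus over a connected undirected graph with $0$--$1$ weights, under relative-state-dependent measurement noises whose levels differ from link to link. The small consensus gain theorem of Li, Wu and Zhang admits gains up to about $1/\sm^2$, where $\sm^2$ is the level of the worst link. We determine how far $\sm^2$ can be replaced by $\sa^2$, the largest average level received by one agent. The critical constant gain for mean square (m.s.) consensus never exceeds $4/\sa^2$. For large $h=\sm^2/\sa^2$, it falls below $1/\sa^2$ by a factor at most of order $\sqrt h$ if the noises are independent, and at most of order $\ln h/\ln\ln h$ if the two directions of each link also have equal levels. For reciprocal noises, where the two directions share one level and one Brownian motion, the factor is at most $3$. Explicit networks show that the two orders and the constant $3$ cannot be improved. Positive gains below the critical one also give almost sure (a.s.) consensus.
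\end{abstract}

\begin{IEEEkeywords}
Multi-agent system; Distributed consensus; Multiplicative noise; Critical gain; Effective resistance.
\end{IEEEkeywords}

\section{INTRODUCTION}

When relative states are measured through fading channels or logarithmic quantizers, the error grows with the quantity being measured. A consensus protocol feeds this error back into the network. Its gain must therefore stay below a critical value, and this limits the speed of convergence. Ni and Li \cite{NL} obtained m.s. and a.s. consensus under such noises with small constant gains. Li, Wu and Zhang \cite{LWZ} found the exact m.s. threshold for a connected undirected graph with $N$ nodes and independent linear noises of a common level $\sigma^2$. It equals $N/[(N-1)\sigma^2]$, whatever the topology. For unequal levels, they proved that the critical gain $k_c$ satisfies
\begin{equation}\label{old}
\frac{N}{(N-1)\sm^2}\le k_c\le\frac{N}{(N-1)\underline{\sigma}^2},
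\end{equation}
where $\sm^2$ and $\underline{\sigma}^2$ are the largest and the smallest level.

One bad link ruins the left side of (\ref{old}), and one clean link ruins the right side. The worst link also governs later explicit conditions, such as those of \cite{ZLZ} for delayed measurements and of \cite{LC} for discrete-time linear agents. For a given network, m.s. stability can be decided exactly from the spectral radius of a matrix of squared $H_2$ norms \cite{LS,El,FB}. This test has been worked out for circulant networks \cite{PB,WE}, but in general it does not show which features of the noise levels matter. For deterministic perturbations of one edge weight, the margin is set by the effective resistance of the edge \cite{ZB}. We know of no explicit estimate of $k_c$ that is tight, even up to logarithmic factors, for all graphs with unequal symmetric levels.

In this note, we compare $k_c$ with the local quantity $\sa^2$, the largest average of the levels received by one agent. We show that $k_c\le4/\sa^2$, and we find how much smaller $k_c$ can be in terms of $h=\sm^2/\sa^2\in[1,N-1]$. In this notation, (\ref{old}) guarantees only that $\sa^2k_c$ is at least of order $1/h$. As $h\to\infty$, the true worst case is as follows.
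\begin{center}
\begin{tabular}{ll}
\hline
Noises & Worst case of $\sa^2k_c$\\
\hline
independent, arbitrary levels & $\Theta(1/\sqrt h)$\\
independent, symmetric levels & $\Theta(\ln\ln h/\ln h)$\\
reciprocal & $1/3+o(1)$\\
\hline
\end{tabular}
\end{center}
Each line combines a small gain theorem, valid on every connected undirected graph with $0$--$1$ weights, with a matching example. The main construction is the one for the second line. It is a chain of cliques of doubling sizes, closed by a few return links. All the impossibility statements concern m.s. consensus under constant gains.

The notation is as follows. The vector $\mathbf 1$ has all entries one, $\eta_i$ is the $i$th unit vector of $\mathbb R^N$, and $J_N=\frac1N\mathbf 1\mathbf 1^T$. We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_F$ for the Frobenius norm, $\rho(\cdot)$ for the spectral radius and $\otimes$ for the Kronecker product. Inequalities between vectors or matrices are entrywise.

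\section{PROBLEM FORMULATION}

We use the model of \cite{LWZ}. Throughout, $\mathcal G$ is a connected undirected graph on $N\ge2$ nodes, without loops and with $0$--$1$ adjacency matrix $\cA$. Node $i$ has neighbor set $N_i$ and degree $d_i$. Put $\cD=\mathrm{diag}(d_i)$ and $\cL=\cD-\cA$, and let $\lambda_2$ be the least positive eigenvalue of $\cL$. Agent $i$ obeys $\dot x_i=u_i$ in $\mathbb R^n$. It measures
\[
y_{ji}=x_j+f_{ji}(x_j-x_i)\xi_{ji},\quad j\in N_i,
\]
where $\xi_{ji}$ is the white noise of a standard scalar Brownian motion $w_{ji}$. The protocol $u_i=K\sum_{j\in N_i}(y_{ji}-x_i)$, with $K\in\mathbb R^{n\times n}$, gives the It\^o equation
\begin{equation}\label{sde}
dx_i=K\sum_{j\in N_i}\big[(x_j-x_i)dt+f_{ji}(x_j-x_i)dw_{ji}\big].
\end{equation}
The initial state is deterministic. The consensus error is $\delta=[(I_N-J_N)\otimes I_n]x$, where $x$ stacks the $x_i$.

\begin{assumption}\label{A1}
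Each $f_{ji}:\mathbb R^n\to\mathbb R^n$ is locally Lipschitz and satisfies $\|f_{ji}(x)\|\le\sigma_{ji}\|x\|$. The constants $\sigma_{ji}\ge0$ are not all zero.
\end{assumption}

We call $\sigma_{ji}^2$ the \emph{level} of the link from $j$ to $i$, and we call the intensities \emph{linear} if $f_{ji}(x)=\sigma_{ji}x$. The levels are \emph{symmetric} if $\sigma_{ji}=\sigma_{ij}$ on every edge $e=\{i,j\}$, and we then write $\sigma_e$. One of the next two assumptions will be in force.

\begin{assumption}[Independent noises]\label{A2}
All the Brownian motions $w_{ji}$, $j\in N_i$, are independent.
\end{assumption}

\begin{assumption}[Reciprocal noises]\label{A3}
The levels are symmetric, $f_{ij}(-x)=-f_{ji}(x)$ and $w_{ij}=w_{ji}$. The Brownian motions of different edges are independent.
\end{assumption}

With linear intensities, Assumption \ref{A3} is the symmetric measurement model of \cite{LWZ}. Define
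\[
\sm^2=\max_{i,\,j\in N_i}\sigma_{ji}^2,\quad
\sa^2=\max_i\frac1{d_i}\sum_{j\in N_i}\sigma_{ji}^2,\quad
h=\frac{\sm^2}{\sa^2}.
\]
Then $1\le h\le N-1$. The \emph{critical gain} $k_c$ is the supremum of the $k>0$ for which $K=kI_n$ and linear intensities give $\E\|\delta(t)\|^2\to0$ for every $x(0)$.

Let $P(t)=\ex^{-t\cL}$. For an edge $e=\{i,j\}$, put $b_e=\eta_i-\eta_j$, with either orientation. For a node $l$, put
\[
\mu_{e,l}=\int_0^\infty\big(b_e^TP(t)\eta_l\big)^2dt .
\]
The \emph{loop matrix} $T$ is indexed by nodes under Assumption \ref{A2} and by edges under Assumption \ref{A3}. Its entries are, respectively,
\begin{align}
T_{il}&=\sum_{j\in N_i}\sigma_{ji}^2\,\mu_{\{i,j\},l},\label{Tind}\\
T_{ee'}&=\sigma_e^2\int_0^\infty\big(b_e^TP(t)b_{e'}\big)^2dt.\label{Trec}
\end{align}

\begin{lemma}\label{loop}
Suppose that Assumption \ref{A1} and one of Assumptions \ref{A2}, \ref{A3} hold. Then $k_c=1/\rho(T)$. Moreover:

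(i) Let $K=kI_n$ with $0<k<1/\rho(T)$. For every $x(0)$, $\E\|\delta(t)\|^2$ decays exponentially, and all $x_i(t)$ converge in m.s. and a.s. to one random vector with mean $\frac1N\sum_jx_j(0)$.

(ii) Let the intensities be linear, and let $K$ be any matrix for which $\E\|\delta(t)\|^2\to0$ for every $x(0)$. Then each eigenvalue $\kappa$ of $K$ satisfies $\mathrm{Re}\,\kappa>0$ and $|\kappa|<1/\rho(T)$.
\end{lemma}

\begin{remark}
The identity $k_c=1/\rho(T)$ is the known m.s. small gain criterion \cite{LS,El,FB} applied to (\ref{sde}). By (i), a lower bound on $k_c$ is a small consensus gain theorem for all intensities allowed by Assumption \ref{A1}. By (ii), an upper bound on $k_c$ also restricts non-scalar gain matrices.
\end{remark}

The question is how well $\sa$ and $\sm$ determine $k_c$ when the topology is arbitrary. Proofs not given in the text are in the Appendix.

\section{INDEPENDENT MEASUREMENT NOISES}

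For arbitrary levels, one of the two factors $\sm$ in (\ref{old}) can be replaced by $\sa$, at the cost of an absolute constant.

\begin{theorem}\label{general}
Suppose that Assumptions \ref{A1} and \ref{A2} hold. Then
\[
\frac1{3\sa\sm}\le k_c\le\frac4{\sa^2}.
\]
\end{theorem}

The upper bound is attained by two agents with one noisy direction, for which $\mu_{e,l}=1/4$. The lower bound has the right order.

\begin{theorem}\label{generalex}
For every integer $D\ge2$, there are a graph with $N=2D$ nodes and levels with $h=D$ such that, under Assumption \ref{A2},
\[
k_c\le\frac{72}{\sa\sm}.
\]
\end{theorem}

In this example, one agent is measured badly by a whole clique but measures that clique perfectly. Symmetric levels exclude this, and the influence of the worst link becomes much weaker. For $y\ge1$, let $\Lambda(y)\ge1$ be the solution of $\Lambda^\Lambda=y$. Thus $\Lambda(1)=1$, and $\Lambda(y)\sim\ln y/\ln\ln y$ as $y\to\infty$.

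\begin{theorem}[Small gain theorem for average levels]\label{sym}
Suppose that Assumptions \ref{A1} and \ref{A2} hold with symmetric levels. Let $\chi=\min\{1+h,\ \max_id_i/\min_id_i\}$. Then
\[
\frac1{10\,\sa^2\Lambda(\chi)}\le k_c\le\frac4{\sa^2}.
\]
\end{theorem}

\begin{remark}
For symmetric levels, Theorem \ref{sym} determines $k_c$ within a factor $40$ on regular graphs, and within $O(\ln N/\ln\ln N)$ on all graphs. It can exceed the conditions of \cite{LWZ} by a factor of order $N$. Join two cliques of size $N/2\ge2$ by one edge of level $\sigma^2$, and let the other edges be noiseless. Then $\sa^2=2\sigma^2/N$ and $\chi\le2$, so
\[
N/(40\sigma^2)\le k_c\le2N/\sigma^2 .
\]
The bound (\ref{old}) admits only $k\sigma^2<N/(N-1)$. The matrix condition on $\Psi_K$ in \cite[Sec.~IV]{LWZ} admits no more, because it requires $\E\|\delta\|^2$ to decrease from every non-consensus state. For $n=1$ and the state equal to $\pm1$ on the two cliques, the initial derivative is $-8k+8k^2\sigma^2(N-1)/N$.
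\end{remark}

The factor $\Lambda$ in Theorem \ref{sym} cannot be replaced by a function of smaller order.

\begin{theorem}\label{symex}
For every integer $M\ge8$, there are a graph with $N<2^{3M+4}$ nodes and symmetric levels such that, under Assumption \ref{A2},
\[
k_c\le\frac{2\cdot10^4}{\sa^2}\cdot\frac{\ln M}{M}.
\]
\end{theorem}

\begin{remark}
The graph is a chain of $M+2$ cliques of doubling sizes, joined by sparse noisy matchings. A disturbance in a small clique later crosses every matching further up the chain. At each one it creates new noise whose energy is at least a constant times $k$ times its own. A few links return noise from the top of the chain to the bottom. They are too few to divert the flow through the matchings. This yields $\binom Ms$ feedback loops of length $s+2$, and the choice $s\approx\ln M$ gives the order $M/\ln M$.
\end{remark}

\begin{corollary}\label{orders}
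Under Assumption \ref{A2}, the infimum of $\sa^2k_c$ over all graphs and levels with $h\le H$ is $\Theta(H^{-1/2})$ as $H\to\infty$. For symmetric levels it is $\Theta(\ln\ln H/\ln H)$. Both statements also hold with the constraint $N\le H$ in place of $h\le H$.
\end{corollary}

\textbf{Proof}: Recall that $h<N$. The lower bounds follow from Theorems \ref{general} and \ref{sym}. For the upper bounds, take $D=\lfloor H/2\rfloor$ in Theorem \ref{generalex}, and the largest $M$ with $2^{3M+4}\le H$ in Theorem \ref{symex}. \qed

\begin{remark}
The two examples have noiseless links, while (\ref{old}) is stated in \cite{LWZ} for positive levels. Raising their zero levels to $1$ leaves $\sm$ unchanged, at most doubles $\sa^2$, and does not decrease any entry of $T$. Hence Corollary \ref{orders} also holds for positive levels.
\end{remark}

\section{RECIPROCAL MEASUREMENT NOISES}

When the two directions of each link share their noise, $\sa$ alone determines $k_c$ within a factor $6$.

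\begin{theorem}\label{rec}
Suppose that Assumptions \ref{A1} and \ref{A3} hold. Then
\[
\frac1{3\sa^2}\le k_c\le\frac2{\sa^2}.
\]
Over all graphs and levels, both constants are best possible.
\end{theorem}

The best m.s. convergence rate is then also known up to a constant.

\begin{corollary}\label{rate}
Suppose that Assumptions \ref{A1} and \ref{A3} hold with linear intensities. The gain $K=I_n/(6\sa^2)$ gives
\[
\E\|\delta(t)\|^2\le\sqrt N\,\|\delta(0)\|^2\exp\{-\lambda_2t/(6\sa^2)\}.
\]
No constant matrix $K$ gives $\E\|\delta(t)\|^2=O(\exp\{-4\lambda_2t/\sa^2\})$ for every $x(0)$.
\end{corollary}

\begin{remark}
Theorem \ref{rec} applies to the graphs and levels of Theorem \ref{symex}. So the correlation between the two directions of each link can by itself change the critical gain by an unbounded factor.
\end{remark}

\section{CONCLUDING REMARKS}

For connected undirected graphs with $0$--$1$ weights, we have determined how far the worst noise level in the small consensus gain theorem can be replaced by the largest local average. The worst-case loss is of order $\sqrt h$ for independent noises, of order $\ln h/\ln\ln h$ for independent noises with symmetric levels, and asymptotically the factor $3$ for reciprocal noises. The constants in the first two cases have not been optimized. The examples rule out m.s. consensus only, and the corresponding limits for a.s. consensus are not settled here. The proofs use both the symmetry of $\cL$ and the unit weights, so directed and weighted graphs would need further arguments.

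\section*{Appendix}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We use the following standard facts about a nonnegative matrix $T$. Its spectral radius is monotone in the entries and has a nonnegative left eigenvector. Also $\rho(T)^s\ge(T^s)_{ii}$ for integers $s\ge1$, and $v^TT\le cv^T$ with $v>0$ implies $\rho(T)\le c$.

The effective resistance is $\cR(i,j)=(\eta_i-\eta_j)^T\cL^+(\eta_i-\eta_j)$, where $\cL^+$ is the pseudoinverse. We write $\cR(e)$ when $e=\{i,j\}$ is an edge. It satisfies the triangle inequality. By Thomson's principle, $\cR(i,j)\le s/c$ if $i$ and $j$ are joined by $c$ edge-disjoint paths of length at most $s$; see \cite[Ch.~2]{LP}.

The first lemma removes from $P(t)$ the mass that has not yet left its starting node. It estimates the rest by the classical device of differentiating a convex functional along the heat flow. Put
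\[
R(t)=P(t)-\ex^{-t\cD},\quad
\nu_{e,l}=\int_0^\infty\big(b_e^TR(t)\eta_l\big)^2dt.
\]
Put also $z_i=1/d_i+1/h$ and $z_e=\max_{i\in e}z_i$.

\begin{lemma}\label{heat}
For every node $l$, edge $e$ and $\beta\in(0,1]$,
\begin{align}
&\mu_{e,l}\le\frac{1_{\{l\in e\}}}{d_l}+2\nu_{e,l},\qquad
\sum_{l'}\mu_{e,l'}\le\frac12,\label{h1}\\
&\sum_{e'}\nu_{e',l}\le\frac1{2d_l},\qquad
\sum_{e'}z_{e'}^{\beta-1}\nu_{e',l}\le\frac{z_l^\beta}\beta,\label{h2}\\
&\mu_{e,l}\ge\frac1{4d_l}\quad\text{if }l\in e.\label{h3}
\end{align}
\end{lemma}

\textbf{Proof}: The first bound in (\ref{h1}) follows from $P(t)\eta_l=\ex^{-d_lt}\eta_l+R(t)\eta_l$ and $(a+b)^2\le2a^2+2b^2$. The sum in the second equals $\int_0^\infty\|P(t)b_e\|^2dt=\cR(e)/2\le1/2$.

Variation of constants gives $R(t)=\int_0^tP(t-s)\cA\,\ex^{-s\cD}ds$. Since $P$ is stochastic and $\cA$ has entries $0$ or $1$,
\begin{equation}\label{point}
0\le R_{il}(t)\le(1-\ex^{-d_lt})/d_l .
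\end{equation}
As $R(t)$ is symmetric, we also have $R_{il}(t)\le1/d_i$. The vector $r(t)=R(t)\eta_l$ satisfies
\[
\dot r=-\cL r+\ex^{-d_lt}\cA\eta_l,\qquad r(0)=0.
\]
Let $\psi\ge0$ be continuous and increasing on $[0,1]$. The functional $\sum_i\int_0^{r_i(t)}\psi(s)ds$ is nonnegative and starts at zero. Differentiating it and integrating in time, we get
\begin{multline*}
\int_0^\infty\sum_{\{i,j\}}(r_i-r_j)\big(\psi(r_i)-\psi(r_j)\big)dt\\
\le\int_0^\infty\ex^{-d_lt}\sum_{i\in N_l}\psi(r_i)\,dt,
\end{multline*}
where the left sum is over the edges. For $\psi(s)=s$, the right side is at most $1/(2d_l)$ by (\ref{point}). For $\psi(s)=(s+1/h)^\beta$, it is at most $z_l^\beta$. In the latter case $\psi'\ge\beta z_{\{i,j\}}^{\beta-1}$ between $r_i$ and $r_j$, because $r_i\le1/d_i$ and $r_j\le1/d_j$. This proves (\ref{h2}).

Finally, let $e=\{l,j\}$ and $g(t)=P_{ll}(t)-P_{jl}(t)$, so that $\mu_{e,l}=\int_0^\infty g^2dt$. If $d_l\ge2$, then (\ref{point}) gives $g(t)\ge(3\ex^{-d_lt}-1)/2$. Integration over $[0,(\ln3)/d_l]$ yields $\mu_{e,l}\ge(\ln3)/(4d_l)$. If $d_l=1$, then $g(t)=\eta_l^T\cL P(t)\eta_l$. This is a combination of the functions $\ex^{-\lambda t}$, with $\lambda$ an eigenvalue of $\cL$. Its weights are nonnegative, their sum is $\cL_{ll}=1$, and the weighted mean of $\lambda$ is $(\cL^2)_{ll}=2$. Jensen's inequality gives $g(t)\ge\ex^{-2t}$, so $\mu_{e,l}\ge1/4$. \qed

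The second lemma shows that a disturbance must dissipate energy on a bottleneck. It is used in both examples of Section III.

\begin{lemma}\label{cross}
Let $U$ and $W$ be disjoint nonempty node sets with $|W|\ge|U|$, and suppose that $\sum_{i\in U}\cR(i,j)\le\tau$ for all $j\in W$. Split the edges leaving $U$ into two sets $F$ and $F'$, with $\sum_{e\in F'}\cR(e)\le1/6$. Then
\[
\sum_{e\in F}\mu_{e,l}\ge\frac1{108\,\tau|F|}\quad\text{for all }l\in U.
\]
\end{lemma}

\textbf{Proof}: Let $p(t)=P(t)\eta_l$ and $u(t)=\int_0^tp(s)ds$. Then $\cL u(t)=\eta_l-p(t)$. By the maximum principle, the entries of $\phi=\cL^+(\eta_i-\eta_j)$ lie in $[\phi_j,\phi_i]$, an interval of length $\cR(i,j)$. Since $\eta_l$ and $p(t)$ are probability vectors,
\begin{equation}\label{osc}
|u_i(t)-u_j(t)|=|\phi^T(\eta_l-p(t))|\le\cR(i,j).
\end{equation}

Suppose that $\sum_{i\in U}p_i(t)>2/3$ for all $t\le3\tau$. Then $u=u(3\tau)$ satisfies $\sum_{i\in U}u_i>2\tau$ and $\sum_{j\in W}u_j<\tau$. So $|U|u_j<\tau$ for some $j\in W$. By (\ref{osc}), $\sum_{i\in U}u_i\le|U|u_j+\tau<2\tau$, which is a contradiction.

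Hence $\sum_{i\in U}p_i(t)\le2/3$ at some $t\le3\tau$. Orient the edges leaving $U$ outwards. Summing $\cL u(t)=\eta_l-p(t)$ over $U$ gives $\sum_{e\in F\cup F'}b_e^Tu(t)\ge1/3$. By (\ref{osc}), $F'$ contributes at most $1/6$. The Cauchy--Schwarz inequality now gives
\[
\frac1{36}\le\Big(\int_0^t\sum_{e\in F}b_e^Tp(s)ds\Big)^2
\le3\tau|F|\sum_{e\in F}\mu_{e,l},
\]
as claimed. \qed

\textbf{Proof of Lemma \ref{loop}}: We give the proof under Assumption \ref{A2}. Under Assumption \ref{A3}, the noise of edge $e$ enters along $b_e$. The same proof then applies with edges in place of nodes, $b_{e'}$ in place of $\eta_l$, and $q_{\{i,j\}}=\E\|f_{ji}(x_j-x_i)\|^2$. In both cases $T$ has a positive diagonal entry, so $\rho(T)>0$. The formula for $k_c$ follows from (i) and (ii).

(i) By Assumption \ref{A1}, (\ref{sde}) has a unique global solution with locally bounded second moments \cite{Mao}. Put
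\[
q_i(t)=\sum_{j\in N_i}\E\|f_{ji}(x_j(t)-x_i(t))\|^2 .
\]
For $b\perp\mathbf 1$, variation of constants and the It\^o isometry give
\begin{multline}\label{iso}
\E\|(b^T\otimes I_n)x(t)\|^2=\|(b^TP(kt)\otimes I_n)x(0)\|^2\\
+k^2\sum_l\int_0^t\big(b^TP(k(t-s))\eta_l\big)^2q_l(s)ds .
\end{multline}
Let $T^\gamma$ be defined as $T$, with an extra factor $\ex^{\gamma t}$ in the integrals. By continuity, $k\rho(T^\gamma)<1$ for some $\gamma\in(0,2\lambda_2)$. Let $Q(t)=\int_0^t\ex^{\gamma ks}q(s)ds$. Taking $b=b_e$ in (\ref{iso}) gives $Q(t)\le c+kT^\gamma Q(t)$, with a finite vector $c$ independent of $t$. Since $(I-kT^\gamma)^{-1}\ge0$, $Q(\infty)$ is finite. Now use (\ref{iso}) with $b=(I_N-J_N)\eta_i$, for which $\|P(t)b\|^2\le\ex^{-\gamma t}$. This gives $\E\|\delta(t)\|^2=O(\ex^{-\gamma kt})$.

Since $Q(\infty)$ is finite, the martingale part of $x$ is bounded in $L^2$, and so converges in m.s. and a.s. The average of the $x_i$ has no drift, so it converges in both senses and keeps its mean. The drift of $\delta$ is a.s. absolutely integrable on $[0,\infty)$, because $\int_0^\infty\E\|\delta\|dt<\infty$. Thus $\delta(t)$ converges a.s., and its limit is zero.

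(ii) Let $\omega\ne0$ satisfy $\omega^TK=\kappa\omega^T$. The complex scalars $\zeta_i=\omega^Tx_i$ solve (\ref{sde}) with gain $\kappa$. Choose $x(0)$ so that the $\zeta_i(0)$ are distinct. Since $\E\zeta(t)=\ex^{-\kappa t\cL}\zeta(0)$, consensus forces $\mathrm{Re}\,\kappa>0$.

The second moments of $x$ solve a linear differential equation with constant coefficients. So $\E\|\delta(t)\|^2$, which tends to zero, is integrable. Hence $Q_i=\sum_{j\in N_i}\sigma_{ji}^2\int_0^\infty\E|\zeta_j-\zeta_i|^2dt$ is finite. Each function $g(t)=b_e^TP(t)\eta_l$ is a finite sum of decaying exponentials. Termwise integration gives $\int_0^\infty g(t)^2dt=\kappa\int_0^\infty g(\kappa t)^2dt$, and therefore
\[
|\kappa|^2\int_0^\infty|g(\kappa t)|^2dt\ge|\kappa|\,\mu_{e,l}.
\]
Integrating the analogue of (\ref{iso}) for $\zeta$, we get $Q\ge c+|\kappa|TQ$. Here $c\ge0$ comes from the initial state, and $c_i>0$ whenever row $i$ of $T$ is nonzero. Take $v\ge0$, $v\ne0$, with $v^TT=\rho(T)v^T$. Since $v^TT\ne0$, we have $v^Tc>0$. Thus $(1-|\kappa|\rho(T))v^TQ>0$, which proves (ii). \qed

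\textbf{Proof of Theorem \ref{general}}: By (\ref{h3}), $\rho(T)\ge\max_iT_{ii}\ge\sa^2/4$. This is the upper bound on $k_c$. By (\ref{h1}), $T\le A+B$, where
\begin{align*}
A_{il}&=\frac1{d_l}\sum_{j\in N_i}\sigma_{ji}^2\,1_{\{l\in\{i,j\}\}},\\
B_{il}&=\sum_{j\in N_i}\sigma_{ji}^2\min\{2\nu_{\{i,j\},l},\ \mu_{\{i,j\},l}\}.
\end{align*}
Direct summation gives
\begin{equation}\label{colA}
\sum_iA_{il}=\frac1{d_l}\sum_{j\in N_l}(\sigma_{jl}^2+\sigma_{lj}^2)\le2\sm^2
\end{equation}
and $\sum_lA_{il}d_l/d_i\le2\sa^2$. By (\ref{h1}) and (\ref{h2}),
\[
\sum_l\frac{B_{il}}{d_i}\le\frac{\sa^2}2,\qquad
\sum_iB_{il}d_l\le4\sm^2d_l\sum_e\nu_{e,l}\le2\sm^2 .
\]
We use Schur's test: if $X_{il}=\sqrt{\alpha_{il}\gamma_{il}}$ with $\alpha,\gamma\ge0$, then
\[
\|X\|^2\le\Big(\max_i\sum_l\alpha_{il}\Big)\Big(\max_l\sum_i\gamma_{il}\Big).
\]
Applied to the two pairs of sums above, it gives
\[
\|\cD^{-1/2}A\cD^{1/2}\|\le2\sa\sm,\quad
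\|\cD^{-1/2}B\cD^{1/2}\|\le\sa\sm .
\]
Hence $\rho(T)\le\rho(A+B)\le3\sa\sm$. \qed

\textbf{Proof of Theorem \ref{generalex}}: Join two cliques $U$ and $W$ of size $D$ by one edge $\{o,o'\}$, with $o\in U$. Set $\sigma_{o'o}^2=D$, and $\sigma_{oi}^2=D-1$ for $i\in U\setminus\{o\}$. All other levels are zero. Then $\sa^2=1$ and $\sm^2=D$.

All distances in the graph are at most $3$. So Lemma \ref{cross} applies with $\tau=3D$ and $F'=\emptyset$, and gives $T_{oi}\ge1/324$ for $i\in U$. By (\ref{h3}), $T_{io}\ge(D-1)/(4D)\ge1/8$ for $i\in U\setminus\{o\}$. Therefore
\[
\rho(T)^2\ge(T^2)_{oo}\ge\frac{D-1}{8\cdot324}\ge\frac D{72^2},
\]
that is, $\rho(T)\ge\sa\sm/72$. \qed

\textbf{Proof of Theorem \ref{sym}}: The upper bound is part of Theorem \ref{general}. Keep the matrices $A$ and $B$ from its proof. Write $\Lambda=\Lambda(\chi)$, and put $\beta=1/\Lambda$ and $v_i=z_i^\beta$. Since $z_i/z_l\le\chi$, we have $v_i/v_l\le\chi^{1/\Lambda}=\Lambda$ for all $i,l$. For symmetric levels, the column sum in (\ref{colA}) is at most $2\sa^2$. Thus
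\[
\sum_iv_iA_{il}\le2\sa^2\Lambda v_l .
\]
Symmetry also gives $\sigma_e^2\le\sa^2d_i$ for both ends $i$ of $e$. Together with $\sigma_e^2\le\sa^2h$, this yields $\sigma_e^2z_e\le2\sa^2$. By (\ref{h2}),
\[
\sum_iv_iB_{il}\le4\sum_e\sigma_e^2z_e^\beta\nu_{e,l}
\le8\sa^2\sum_ez_e^{\beta-1}\nu_{e,l}\le8\sa^2\Lambda v_l .
\]
So $v^TT\le10\sa^2\Lambda v^T$, and $\rho(T)\le10\sa^2\Lambda$. \qed

\textbf{Proof of Theorem \ref{symex}}:

\emph{Step 1: The network.} Take disjoint cliques $V_0,\dots,V_{M+1}$ of sizes $D_m=4^{M+1}2^m$. For $0\le m\le M$, join $V_m$ to $V_{m+1}$ by a set $F_m$ of edges, with
\[
|F_m|=4^M\ \ (m<M),\qquad|F_M|=1 .
\]
Choose all these edges with pairwise distinct ends, which is possible since $D_m\ge4\cdot4^M$. Let $O_m$ be the set of ends of $F_m$ in $V_m$, and write $O_M=\{o\}$. Choose $Z\subset V_0\setminus O_0$ with $|Z|=2^M$, and add the set $F'$ of edges joining $o$ to each node of $Z$. Set $\sigma_e^2=D_m$ on $F_m$, $\sigma_e^2=D_0$ on $F'$, and $\sigma_e=0$ inside the cliques.

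Then $N<2D_{M+1}=2^{3M+4}$. Each node other than $o$ meets at most one noisy edge, whose level is at most the degree of that node. Node $o$ has degree $d_o=D_M+2^M\le2D_M$, and its levels sum to $D_M+2^MD_0=2D_M$. Hence $1\le\sa^2\le2$.

\emph{Step 2: Transfer up the chain.} Let $0\le m\le M$. Any node of $V_m$ is joined to any node of $V_{m+1}$ by $|F_m|$ edge-disjoint paths of length at most $3$, one through each edge of $F_m$. Since $|F_m|$ is nonincreasing in $m$, the triangle inequality gives
\begin{equation}\label{res}
\cR(i,j)\le\frac{3(s+1)}{|F_m|},\quad i\in V_{m-s},\ j\in V_{m+1},\ 0\le s\le m.
\end{equation}
Let $U_m=V_0\cup\dots\cup V_m$. Then $|U_m|<|V_{m+1}|$, and for $j\in V_{m+1}$,
\[
\sum_{i\in U_m}\cR(i,j)\le\frac{3D_m}{|F_m|}\sum_{s\ge0}\frac{s+1}{2^s}
=\frac{12D_m}{|F_m|}.
\]
The edges leaving $U_m$ are $F_m\cup F'$ if $m<M$, and $F_M$ if $m=M$. By (\ref{res}) with $m=s=M-1$,
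\[
\sum_{e\in F'}\cR(e)\le2^M\cdot\frac{3M}{4^M}\le\frac16 .
\]
Lemma \ref{cross} therefore gives $\sum_{e\in F_m}\mu_{e,l}\ge1/(1296D_m)$ for $l\in U_m$. With $\varepsilon=1/1296$, we obtain
\begin{equation}\label{up}
\sum_{i\in O_m}T_{il}\ge\varepsilon,\quad l\in U_m,\ 0\le m\le M .
\end{equation}

\emph{Step 3: Return to the bottom.} By (\ref{h3}),
\begin{equation}\label{down}
\sum_{i\in Z}T_{io}\ge\frac{2^MD_0}{4d_o}\ge\frac18\ge\varepsilon .
\end{equation}

\emph{Step 4: Counting loops.} Let $s=\lfloor\ln M\rfloor$, and fix $0\le m_1<\dots<m_s<M$. Consider the sum of the products
\[
T_{oi_s}T_{i_si_{s-1}}\cdots T_{i_1i_0}T_{i_0o}
\]
over $i_0\in Z$, $i_1\in O_{m_1},\dots,i_s\in O_{m_s}$. Note that $Z\subset U_0$ and that $O_m\subset U_{m'}$ for $m\le m'$. By (\ref{up}), the first factor is at least $\varepsilon$. Now sum successively over $i_s,\dots,i_1$ using (\ref{up}), and over $i_0$ using (\ref{down}). The total is at least $\varepsilon^{s+2}$.

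The sets $O_m$ are disjoint, so different choices of $(m_1,\dots,m_s)$ contribute different terms to $(T^{s+2})_{oo}$. Since $\binom Ms\ge(M/s)^s$,
\[
\rho(T)^{s+2}\ge\binom Ms\varepsilon^{s+2}
\ge\frac1{M^2}\Big(\frac{\varepsilon M}s\Big)^{s+2}.
\]
As $s\le\ln M\le s+2$, it follows that
\[
\rho(T)\ge\frac{\varepsilon M}{\ex^2\ln M}\ge\frac M{10^4\ln M}.
\]
Together with $\sa^2\le2$, this proves the theorem. \qed

\textbf{Proof of Theorem \ref{rec}}:

\emph{Step 1: A variational formula.} Give the space of symmetric $N\times N$ matrices $X$ with $X\mathbf 1=0$ the Frobenius inner product. On this space define
\[
\mathcal SX=\cL X+X\cL,\qquad\mathcal CX=(\sigma_eb_e^TXb_e)_e .
\]
The operator $\mathcal S$ is self-adjoint with spectrum in $[2\lambda_2,\infty)$, and $\mathcal S^{-1}X=\int_0^\infty P(t)XP(t)dt$. The matrix $\mathcal C\mathcal S^{-1}\mathcal C^*$ has entries $\sigma_e\sigma_{e'}\int_0^\infty(b_e^TP(t)b_{e'})^2dt$. It thus has the same eigenvalues as (\ref{Trec}), and $\rho(T)=\|\mathcal C\mathcal S^{-1/2}\|^2$. In other words, $\rho(T)$ is the least constant $\rho$ for which
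\begin{equation}\label{var}
\sum_e\sigma_e^2(b_e^TXb_e)^2\le2\rho\tr(X\cL X)
\end{equation}
holds on this space. Then (\ref{var}) holds for all symmetric $X$. Indeed, replacing $X$ by $(I_N-J_N)X(I_N-J_N)$ preserves the left side and does not increase $\tr(X\cL X)=\|\cL^{1/2}X\|_F^2$. Taking $X=\eta_i\eta_i^T$ gives $\rho(T)\ge\sa^2/2$.

\emph{Step 2: The bound $\rho(T)\le3\sa^2$.} We use a path comparison in the manner of \cite{DS}. Put $y(e,l)=(b_e^TX\eta_l)^2$, so that $\tr(X\cL X)=\sum_{e,l}y(e,l)$. Assign the pair $(e,l)$ to node $l$ if $l\in e$ or if $l$ is adjacent to both ends of $e$. If $l\notin e$ is adjacent to exactly one end of $e$, assign the pair to that end. Let $Y_i$ be the sum of $y$ over the pairs assigned to $i$. Then $\sum_iY_i\le\tr(X\cL X)$.

Fix $i$ and $j\in N_i$. For each $l\in N_i$, write $X_{ii}-X_{ij}$ as
\begin{itemize}
\item $X_{ii}-X_{li}$, if $l=j$;
\item $(X_{ii}-X_{li})+(X_{li}-X_{ji})$, if $l\in N_j$;
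\item $(X_{ii}-X_{li})+(X_{il}-X_{jl})+(X_{lj}-X_{ij})$, otherwise.
\end{itemize}
In each case the first term has square $y(\{i,l\},i)$. In the second case the other term has square $y(\{j,l\},i)$. In the third case the other terms have squares $y(\{i,j\},l)$ and $y(\{i,l\},j)$. All these pairs are assigned to $i$, and none is repeated as $l$ runs over $N_i$. Applying the Cauchy--Schwarz inequality and summing over $l$, we get
\[
d_i(X_{ii}-X_{ij})^2\le3Y_i .
\]
For $e=\{i,j\}$ we have $b_e^TXb_e=(X_{ii}-X_{ij})+(X_{jj}-X_{ji})$. Hence
\begin{align*}
\sum_e\sigma_e^2(b_e^TXb_e)^2
&\le2\sum_i\sum_{j\in N_i}\sigma_{ji}^2(X_{ii}-X_{ij})^2\\
&\le6\sa^2\tr(X\cL X),
\end{align*}
and so $\rho(T)\le3\sa^2$.

\emph{Step 3: Sharpness.} Let only one edge $e$ be noisy, with level $\sigma^2$. Then $\rho(T)=\sigma^2\int_0^\infty(b_e^TP(t)b_e)^2dt$. In the star on $N$ nodes, $\sa^2=\sigma^2$ and
\[
b_e^TP(t)b_e=\frac N{N-1}\ex^{-Nt}+\frac{N-2}{N-1}\ex^{-t}.
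\]
Thus $\sa^2k_c\to2$ as $N\to\infty$.

Next let $e$ be the only edge between two cliques of size $D$, so that $\sa^2=\sigma^2/D$. The vector $P(t)b_e$ changes sign under the exchange of the cliques. Let $u$ be its value at the positive end of $e$, and $v$ its value at the other nodes of that clique. Then
\[
\dot u=-(D-1)(u-v)-2u,\qquad\dot v=u-v,
\]
with $u(0)=1$ and $v(0)=0$. The Laplace transform of $u$ is $(s+1)/(s^2+(D+2)s+2)$, so $\int_0^\infty u^2dt=3/[4(D+2)]$. Since $b_e^TP(t)b_e=2u$, we get $\sa^2k_c=(D+2)/(3D)$, which tends to $1/3$. \qed

\textbf{Proof of Corollary \ref{rate}}: For $K=kI_n$, the matrix $X(t)=[\E\,\delta_i^T(t)\delta_j(t)]$ satisfies $X\mathbf 1=0$ and $\dot X=-k\mathcal SX+k^2\mathcal C^*\mathcal CX$. Let $k=1/(6\sa^2)$, so that $k\rho(T)\le1/2$. By (\ref{var}),
\[
\frac d{dt}\|X\|_F^2\le-k\langle X,\mathcal SX\rangle\le-2k\lambda_2\|X\|_F^2 .
\]
The first claim follows, since $\E\|\delta\|^2=\tr X\le\sqrt N\|X\|_F$ and $\|X(0)\|_F\le\|\delta(0)\|^2$.

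For the second, let $K$ give $\E\|\delta(t)\|^2\to0$ for every $x(0)$, and let $\kappa$ be an eigenvalue of $K$. Lemma \ref{loop} and Theorem \ref{rec} give $|\kappa|<2/\sa^2$. The linear equation for $\E\delta(t)$ has the mode $\ex^{-\kappa\lambda_2t}$, and $\E\|\delta\|^2\ge\|\E\delta\|^2$. So for some $x(0)$ the decay rate is at most $2|\kappa|\lambda_2<4\lambda_2/\sa^2$. \qed

\begin{thebibliography}{99}

\bibitem{NL} Y.-H. Ni and X. Li, ``Consensus seeking in multi-agent systems with multiplicative measurement noises,'' \emph{Systems \& Control Letters}, vol.~62, 2013; arXiv:1302.6685.

\bibitem{LWZ} T. Li, F. Wu and J.-F. Zhang, ``Multi-agent consensus with relative-state-dependent measurement noises,'' \emph{IEEE Trans. Automat. Control}, vol.~59, 2014; arXiv:1306.5044.

\bibitem{ZLZ} X. Zong, T. Li and J.-F. Zhang, ``Consensus conditions of continuous-time multi-agent systems with time-delays and measurement noises,'' \emph{Automatica}, vol.~99, 2019; arXiv:1602.00069.

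\bibitem{LC} Z. Li and J. Chen, ``Robust consensus for multi-agent systems communicating over stochastic uncertain networks,'' arXiv:1703.09877, 2017.

\bibitem{LS} J. Lu and R. E. Skelton, ``Mean-square small gain theorem for stochastic control: Discrete-time case,'' \emph{IEEE Trans. Automat. Control}, vol.~47, 2002.

\bibitem{El} N. Elia, ``Remote stabilization over fading channels,'' \emph{Systems \& Control Letters}, vol.~54, 2005.

\bibitem{FB} M. Filo and B. Bamieh, ``An input-output approach to structured stochastic uncertainty in continuous time,'' arXiv preprint, 2018.

\bibitem{PB} S. Patterson and B. Bamieh, ``Distributed consensus with link failures as a structured stochastic uncertainty problem,'' in \emph{Proc. 46th Allerton Conf. Communication, Control, and Computing}, 2008.

\bibitem{WE} J. Wang and N. Elia, ``Mitigation of complex behavior over networked systems: Analysis of spatially invariant structures,'' \emph{Automatica}, vol.~49, 2013.

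\bibitem{ZB} D. Zelazo and M. B\"urger, ``On the robustness of uncertain consensus networks,'' arXiv:1408.4471, 2014.

\bibitem{LP} R. Lyons and Y. Peres, \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.

\bibitem{Mao} X. Mao, \emph{Stochastic Differential Equations and Their Applications}. Horwood, 1997.

\bibitem{DS} P. Diaconis and L. Saloff-Coste, ``Comparison theorems for reversible Markov chains,'' \emph{Ann. Appl. Probab.}, vol.~3, 1993.

\end{thebibliography}
\end{document}
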